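# WHY PSEUDO-LABELING STAYS LINEAR WHERE FIXMATCH DOES NOT: AN EXPONENTIAL-TIME BARRIER FOR TWO-LAYER RELU NETWORKS WITH SMALL INITIALIZATION AND ONE LABEL PER CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pseudo-Labeling trains on the view that produced its target, whereas FixMatch trains on a different view. We show that this difference can decide whether a network learns a nonlinear classifier. Consider binary classification with an arbitrarily wide two-layer ReLU network, trained by gradient flow from a balanced random initialization of size $\varepsilon$. After a supervised warm-up on one label per class, run Pseudo-Labeling with a sufficiently high threshold on an *arbitrary* fixed finite unlabeled pool. For small $\varepsilon$, with high probability, the network stays within $\varepsilon^{1/5}$ of a two-neuron network until time $\exp(\varepsilon^{-c})$, where $c>0$ depends on the data. At each such time, all its confident predictions agree with one linear classifier. In contrast, on a family of XOR-type tasks, FixMatch continues from the same network and classifies every sample correctly and confidently after constant time. Part of the barrier holds at every depth and for any number of classes. In any bias-free feedforward ReLU network on any finite dataset, high-threshold Pseudo-Labeling started from a good fit of the labels enlarges no hidden unit by more than a factor $t^{o(1)}$ in time $t$. The proofs allow pseudo-labels to be wrong, dropped, and reassigned arbitrarily often.

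## 1 INTRODUCTION

Semi-supervised learning aims to obtain from unlabeled data what a few labels cannot provide. For a neural network, this should include new features. Pseudo-Labeling (Lee, 2013) and FixMatch (Sohn et al., 2020) both use confident predictions as targets. In the form compared here, Pseudo-Labeling fits each target on the input that generated it, and FixMatch fits it on a strongly augmented input. With few labels, this change produces a large gap in accuracy.

Anonymous (2026) attributes the gap to feature learning. A target that has passed a confidence threshold is already nearly fitted, so training on it may preserve the features that produced it. That paper proves an advantage for FixMatch in a hand-built population with one pathway per feature. The advantage holds on a bounded time interval, which is $[0.45,0.48]$ in the certified instance. This leaves the general question open: *can same-view training create features that the labels did not create?*

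A small residual does not settle the question. Residuals are positive and accumulate, and every newly selected sample renews them. Samples can also leave the selected set and return with another target. The theory of training on a fixed separable dataset therefore does not apply.

Under small initialization, a two-layer network consists of bundles of nearly parallel neurons together with neurons that are still small. It can gain a feature by *recruiting* a small neuron or by *splitting* a bundle. We show that one fact obstructs both routes: every same-view training input already has a positive margin. This fact limits the total residual over the whole trajectory, which prevents recruitment. With one bundle per class, it also keeps each bundle away from the activation boundaries that could split it.

We make three contributions. All concern gradient flow on finite data, with a threshold high enough to keep the labeled samples correctly classified.

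First, we bound the accumulated residual of Pseudo-Labeling in homogeneous networks of any depth, uniformly over warm starts of bounded norm. No hidden unit of a bias-free ReLU network grows by more than a factor $t^{o(1)}$. In balanced binary two-layer networks, the accumulated residual has exact order $\log\log t$ (Theorems 1 and 2).

Second, we follow a binary two-layer ReLU network from small random initialization through a supervised warm-up and then Pseudo-Labeling. With one label per class, or more generally with clustered labels, its confident predictions remain linearly separable for exponentially long. Nothing is assumed about the geometry or true labels of the unlabeled pool (Theorem 3).

Finally, we show that FixMatch crosses this barrier in constant time on a family of tasks with orthogonal patterns, starting from the same network (Theorem 5).

## 2 RELATED WORKS

**Theory of Self-Training.** Same-view self-training can improve linear classifiers in mixture models (Chen et al., 2020; Oymak & Gulcu, 2020; Frei et al., 2022). It can also refine a suitably initialized one-hidden-layer regression model with Gaussian inputs (Zhang et al., 2022). Theorem 3 gives a complementary limit: in its regime, the confident predictions of a wide network are those of a linear model.

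**Explaining FixMatch's Advantage.** Wei et al. (2021) analyze minimizers of a consistency objective under an expansion assumption. Li et al. (2025) analyze training on multi-view data and compare FixMatch with supervised learning. Anonymous (2026), our closest predecessor, compares it with Pseudo-Labeling. The idea that confident targets starve feature learning comes from that work and from Mummadi et al. (2021) and Pezeshki et al. (2021). Unlike these analyses, our barrier holds for every finite unlabeled pool. Our example for FixMatch adapts the easy and hard patterns of Oh et al. (2025), who train a newly initialized ReLU student on a fixed linear teacher.

**Homogeneous Networks and Small Initialization.** Lyu & Li (2020) and Ji & Telgarsky (2020) describe late training on a fixed, already separated dataset. We use their homogeneous framework, with a changing dataset and constants that are uniform over warm starts. Lemma 7 is an inequality of Kurdyka–Łojasiewicz type (Kurdyka, 1998; Bolte et al., 2007). Neuron alignment was identified by Maennel et al. (2018). Condensation is proved for orthogonally separable data (Phuong & Lampert, 2021; Min et al., 2024), symmetric separable data with leaky ReLU (Lyu et al., 2021), two-point data (Wang & Ma, 2023), and correlated inputs (Chistikov et al., 2023). Boursier & Flammarion (2024) show that it can obstruct fitting. These results restrict the geometry of the whole training set. We restrict only the labeled inputs, because the selection rule supplies the structure needed for the rest.

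## 3 A THEORY OF FEATURE CREATION IN SAME-VIEW SELF-TRAINING

### 3.1 TRAINING ON SELF-SELECTED TARGETS

Let $x_1,\dots,x_n\in\mathbb R^d$ have norm at most one. The first $n_\ell\ge1$ inputs are labeled and have weights $\pi_i=\alpha/n_\ell$, where $\alpha>0$. The others form the unlabeled pool and have positive weights $\pi_i$ with sum $\lambda$. Finitely many views of one image may be listed as separate inputs.

The network has logits $f(\theta,x)\in\mathbb R^K$ and softmax probabilities $p_k(x)$. We call it *homogeneous of degree* $L\ge2$ if each $f(\cdot,x_i)$ is locally Lipschitz and semialgebraic, and $f(s\theta,x_i)=s^Lf(\theta,x_i)$ for $s>0$. Bias-free fully connected and convolutional ReLU networks with $L$ layers are examples.

The target $y_i$ is the label of a labeled input and the most probable class of an unlabeled one. Its margin, loss, and residual are

$$m_i=\log\frac{p_{y_i}(x_i)}{1-p_{y_i}(x_i)},\qquad \ell(m_i)=\log(1+e^{-m_i}),\qquad r(m_i)=\frac1{1+e^{m_i}}.$$

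Fix a threshold $\tau\in(1/2,1)$ and put $\kappa=\log[\tau/(1-\tau)]$. The training set $\mathcal S(t)$ contains all labeled inputs, all unlabeled inputs with $m_i>\kappa$, and no unlabeled input with $m_i<\kappa$. An input with $m_i=\kappa$ is either included or omitted. A *Pseudo-Labeling trajectory* is a locally absolutely continuous curve such that, for almost every $t\ge0$,

$$\dot\theta=\sum_{i\in\mathcal S}\pi_i\sum_{k\ne y_i}p_k(x_i)\,\xi_{ik},\qquad \xi_{ik}\in\partial_\theta(f_{y_i}-f_k)(\theta,x_i).\tag{1}$$

Here $\partial$ is the Clarke subdifferential and all choices are measurable. This is cross-entropy gradient flow with continually refreshed targets. Our results hold for every trajectory, so uniqueness is not needed.

A *warm start* is a state at which all labeled margins are at least $m_0$. Throughout, we assume

$$\alpha\,\ell(m_0)+\lambda\log\frac1\tau<\frac{\alpha}{n_\ell}\log2.\tag{2}$$

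This condition serves only to keep the labeled samples correctly classified. For $\alpha=\lambda=1$ and $\tau=0.95$, it holds with $n_\ell=2$ and $m_0=\kappa$. For any $n_\ell$, it holds when $\tau$ and $m_0$ are large enough.

Positive constants $c,C$ may change between occurrences. They may depend on the inputs, labels, weights, $\tau$, and $m_0$, and in Theorem 1 on the architecture. They never depend on time or on the trajectory.

### 3.2 FROM RESIDUALS TO A FEATURE CLOCK

Write $\rho_i=\pi_ir(m_i)$, $\rho=\sum_{i\in\mathcal S}\rho_i$, and $R=\|\theta\|$. The relative growth rate of a hidden ReLU unit is at most a constant times $\rho R^{L-2}$. We therefore define the *feature clock*

$$B(T)=\int_0^T\rho(t)R(t)^{L-2}\,dt.$$

Recruiting a unit of size $\varepsilon$ requires this clock to reach order $\log(1/\varepsilon)$.

**Theorem 1 (The clock at any depth).** *For every homogeneous network and finite dataset satisfying (2), there are $C$ and $\gamma\in(0,1)$ with the following property. Every Pseudo-Labeling trajectory from every warm start satisfies, for all $T\ge3$,*

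$$R(T)^L\le C\big(R(0)^L+\log T\big),\qquad B(T)\le C\big(R(0)^L+\log T\big)^{\gamma}.\tag{3}$$

*In a bias-free feedforward ReLU network, the vector $\vartheta$ of weights entering and leaving any hidden unit satisfies $\|\vartheta(T)\|\le e^{CB(T)}\|\vartheta(0)\|$.*

For bounded $R(0)$, the growth factor is $T^{o(1)}$. A unit of size $\varepsilon$ then needs time superpolynomial in $1/\varepsilon$ to reach constant size.

A sharper bound holds for two layers. For labels $\pm1$, use the single logit

$$f(x)=\sum_{j=1}^W\zeta_ja_j[w_j\cdot x]_+,\tag{4}$$

so that $m_i=y_if(x_i)$. Both $a_j$ and $w_j$ are trained, and $\zeta_j\in\{\pm1\}$ records the sign of the output weight. The network is *balanced* if $a_j=\|w_j\|>0$ for all $j$. Equation (1) becomes

$$\dot w_j=a_jD_j,\qquad \dot a_j=D_j\cdot w_j,\qquad D_j=\zeta_j\sum_{i\in\mathcal S}\rho_iy_i\sigma_{ji}x_i,\tag{5}$$

where $\sigma_{ji}\in[0,1]$ is a subgradient of the ReLU at $w_j\cdot x_i$.

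**Theorem 2 (The two-layer clock).** *Under (2), every Pseudo-Labeling trajectory of (4) from a balanced warm start satisfies*

$$B(T)\le C(1+\log\log T)\qquad(T\ge3),$$

*with $C$ independent of the width and the warm start. Every such trajectory also satisfies $B(T)\ge\frac12\log\log T-O(1)$ as $T\to\infty$.*

**Why the bounds hold.** Pseudo-Labeling decreases a clipped loss, to which each rejected input contributes a constant. The rejected inputs thus contribute one of finitely many levels. The residual can be small only when the clipped loss lies just above a level. Each level is passed at most once, however often the selected set changes. Because all training margins are positive, a gradient inequality limits the clock time spent above each level. Appendix A gives the proofs.

### 3.3 PSEUDO-LABELING STAYS LINEAR

**Labeled data.** Suppose the labeled inputs are nonzero and represent both classes. Let $\mu_{\rm in}$ be their smallest within-class cosine, counting an input with itself. Let $\mu_{\rm out}$ be their largest between-class cosine. We call them *clustered* if

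$$\nu:=\mu_{\rm in}-\max(\mu_{\rm out},0)>0.\tag{6}$$

One label per class satisfies (6) whenever the two inputs have different directions.

**Initialization and warm-up.** Draw independent uniform signs $\zeta_j$ and uniform unit directions, and set $a_j=\|w_j\|=\varepsilon/\sqrt W$. Run (5) on the labeled inputs alone until all their margins reach $m_0$. At that moment, which we call $t=0$, turn on the unlabeled loss.

**Theorem 3 (Exponentially long linearity).** *Fix a clustered labeled set and any finite unlabeled pool, and assume (2). There are $c,c_1,\varepsilon_0>0$, independent of $W$, such that the following holds with probability at least $1-2e^{-c_1W}$. For every $\varepsilon\le\varepsilon_0$, the warm-up ends within time $O(\log(1/\varepsilon))$. For every subsequent Pseudo-Labeling trajectory and every $0\le t\le\exp(\varepsilon^{-c})$, there are $b_+,b_-\in\mathbb R^d$ with*

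$$\big|f_t(x)-[b_+\cdot x]_++[b_-\cdot x]_+\big|\le\varepsilon^{1/5}\|x\|\qquad\text{for all }x\in\mathbb R^d.\tag{7}$$

*In particular, whenever $|f_t(x)|>\varepsilon^{1/5}\|x\|$, the prediction is $\operatorname{sign}((b_+-b_-)\cdot x)$. With one label per class, one can take $c_1=1/80$.*

Consequently, every test distribution on the unit ball satisfies

$$\Pr\{Yf_t(X)\le\varepsilon^{1/5}\}\ \ge\ \inf_{b\in\mathbb R^d}\Pr\{Y\,b\cdot X\le0\}.\tag{8}$$

On the event at left, the network gives the true class probability at most $1/2+\varepsilon^{1/5}$. Appending a constant input coordinate extends the theorem to hidden biases and affine classifiers. Pseudo-Labeling may move the separating hyperplane, but it cannot confidently fit any labeling that requires a curved boundary.

**Why the barrier holds.** The warm-up leaves one bundle per class and a remainder of small neurons. Theorem 2 keeps the remainder small. A positive bundle can split only at the activation boundary of an input with a positive target. Such an input is trained on only if its logit is already positive and bounded away from zero. The whole positive bundle must then be active on it, so the boundary is never reached. The negative bundle behaves in the same way.

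The argument against splitting uses neither the loss weights nor the finiteness of the pool.

**Proposition 4 (Any confident same-view rule).** *Fix a clustered labeled set and $\kappa_0>0$. After the warm-up, let the network follow (5) with arbitrary nonnegative, locally integrable weights on any inputs in the unit ball; sums may be integrals. Suppose every weighted input has margin at least $\kappa_0$ for its target. On the event of Theorem 3, and for $\varepsilon$ below a bound independent of the unlabeled data, (7) holds as long as $B(t)\le\frac1{120}\log(1/\varepsilon)$. In particular, it holds until $\sum_ja_j^2$ has increased by $\frac{\kappa_0}{60}\log(1/\varepsilon)$.*

Appendix B proves both statements.

### 3.4 STRONG VIEWS CROSS THE BARRIER

**Data.** Let $e_1,\dots,e_d$ be the standard basis. The *hard patterns* are $\mathcal H=\{\pm e_2,\dots,\pm e_d\}$, with an arbitrary labeling $y:\mathcal H\to\{\pm1\}$. For each $v\in\mathcal H$, the pool contains two inputs of true class $y(v)$, with arbitrary positive weights:

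$$\text{the mixed input }\tfrac12\big(y(v)e_1+v\big),\qquad\text{the hard input }\tfrac12v.$$

The labeled inputs are $\pm s_0e_1$, with labels $\pm1$, where $0<s_0\le\min\{1,m_0/(160(\kappa+1))\}$.

**Training.** A strong view erases the first coordinate with probability $1/2$ and otherwise erases all other coordinates. FixMatch follows (5) with each selected unlabeled input replaced by its two strong views. Each view has weight $\pi_i/2$, inherits the target of $x_i$, and has its own residual. At $m_i=\kappa$ we allow any fraction of this weight.

**Theorem 5 (Constant time against exponential time).** *For these data, assume (2) and use the initialization and warm-up of Section 3.3. There are $T_F,c,\varepsilon_0>0$, independent of $W$ and $\varepsilon$, such that the following holds for $\varepsilon\le\varepsilon_0$ with probability at least $1-2de^{-W/80}$.*

*(a) For all $T_F\le t\le e^{1/\varepsilon}$, FixMatch classifies every pool input correctly with confidence above $\tau$.*

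*(b) Suppose $y(-v)=y(v)$ for all $v$. For all $0\le t\le\exp(\varepsilon^{-c})$, Pseudo-Labeling gives the true class probability at most $1/2+\varepsilon^{1/5}$ on at least half of the hard inputs. This remains true if all strong views are added to its pool.*

Both methods begin with every mixed input selected and no wrong pseudo-label. By the last sentence of (b), access to augmented inputs does not account for the gap either. What matters is that FixMatch carries a target to a view on which the network has almost no margin. That view lies at a bundle's activation boundary and can split it. Appendix C gives the proof.

## 4 SCOPE AND RELATION TO EXPERIMENTS

We ran no experiments. Anonymous (2026) reports that linear-probe accuracy barely moves under Pseudo-Labeling and improves early under FixMatch. Our results describe such a contrast but do not cover those runs. They use stochastic gradients, batch normalization, and weight decay, and their settings do not satisfy (2).

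Theorem 3 fixes the pool and then takes $\varepsilon$ small. The constants $c$ and $\varepsilon_0$ can deteriorate as the pool grows. For continuous distributions we prove only Proposition 4. We do not control the signs of predictions with negligible margin, and we do not determine what happens after the exponential horizon. For deep networks we bound recruitment but not splitting. Theorem 5 proves a separation on one family and is not a general guarantee for FixMatch.

## 5 CONCLUSION

On finite data, confident same-view training advances the feature clock of a homogeneous network more slowly than $\log t$. In a binary two-layer ReLU network with small initialization and clustered labels, it also cannot split the bundles formed by the warm-up. The confident predictions then remain linear for exponentially long, whatever the unlabeled pool contains. Changing only the training view can remove this barrier in constant time.

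## A THE FEATURE CLOCK OF A HOMOGENEOUS NETWORK

Differential statements hold almost everywhere. We use three standard facts about a locally Lipschitz semialgebraic function $h$ and about semialgebraic sets.

- **Chain rule.** Along an absolutely continuous curve, $(h\circ\theta)'=\xi\cdot\theta'$ for all $\xi\in\partial h(\theta)$, at almost every time (Davis et al., 2020, Theorem 5.8). The graph of $\partial h$ is closed, locally bounded, and semialgebraic.
- **Euler's identity.** If $h$ is $L$-homogeneous, then $\xi\cdot\theta=Lh(\theta)$ for $\xi\in\partial h(\theta)$, and $\partial h(s\theta)=s^{L-1}\partial h(\theta)$ (Lyu & Li, 2020).
- **Choice and expansion.** A semialgebraic family of nonempty sets has a semialgebraic selection. Near $0^+$, a semialgebraic function $z(s)$ is zero or a convergent Puiseux series, which can be differentiated termwise (Bochnak et al., 1998). In particular, $z$ is monotone near $0$, and $sz'(s)\to0$ if $z$ is bounded.

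### A.1 A potential that survives changes of selection

Define

$$\Phi=\sum_{i\le n_\ell}\pi_i\ell(m_i)+\sum_{i>n_\ell}\pi_i\min\{\ell(m_i),\ell(\kappa)\}.$$

When $m_i\ge\kappa>0$, the target $y_i$ is locally constant. Almost everywhere on $\{t:m_i=\kappa\}$, the derivative of $\ell(m_i)$ vanishes, so it does not matter whether $i\in\mathcal S$. The chain rule and (1) give

$$\dot\Phi=-\|\dot\theta\|^2.\tag{9}$$

For a labeled input, $\pi_i\ell(m_i)\le\Phi(0)\le\alpha\ell(m_0)+\lambda\log(1/\tau)$. By (2), there is therefore a constant $\kappa_0\in(0,\kappa]$ such that

$$m:=\min_{i\in\mathcal S}m_i\ge\kappa_0\quad\text{at all times}.\tag{10}$$

Put $\Pi=\alpha+\lambda$, so that $\rho,\Phi\in(0,\Pi]$. On $(0,\Pi]$, define

$$\Lambda(z)=2+\log(\Pi/z),\qquad G_\beta(z)=z\Lambda(z)^\beta.$$

The function $G_\beta$ is nondecreasing for $0\le\beta\le2$. For $i\in\mathcal S$ we have $\rho\ge\pi_ie^{-m_i}/2$, so $\Lambda(\rho)\le m+C$. Together with (10), this yields

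$$m\ge c\Lambda(\rho).\tag{11}$$

### A.2 Counting levels

**Lemma 6.** *For $0\le\beta\le2$ and $0<\delta\le\Pi$,*

$$\int_{\{t:\rho\ge\delta\}}\frac{-\dot\Phi}{G_\beta(\rho)}\,dt\le C\Big(1+\int_2^{\Lambda(\delta)}s^{-\beta}\,ds\Big).$$

*Proof.* Let $\mathcal V$ be the finite set of numbers $\ell(\kappa)\sum_{i\in I}\pi_i$, where $I$ ranges over subsets of the pool. It contains $0$. For $z>0$, put $\psi(z)=z-\max\{v\in\mathcal V:v<z\}$.

At each time, $\Phi$ is an element of $\mathcal V$ plus the positive quantity $\sum_{i\in\mathcal S}\pi_i\ell(m_i)$. Since $\ell(z)\le e^{-z}\le2r(z)$ for $z\ge0$, we have $\psi(\Phi)\le2\rho$. Change variables along the monotone, absolutely continuous function $\Phi$. The integral is then at most

$$\int_0^\Pi\frac{dz}{G_\beta(\max\{\psi(z)/2,\delta\})}\le2|\mathcal V|\int_0^\Pi\frac{dz}{G_\beta(\max\{z,\delta\})}.$$

The inequality holds because $\psi$ is a translation on each of at most $|\mathcal V|$ intervals. The last integral equals $\Lambda(\delta)^{-\beta}+\int_2^{\Lambda(\delta)}s^{-\beta}ds$. ∎

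### A.3 A gradient inequality for positive margins

Let $\mathcal Q$ be the finite set of comparisons $q=(i,y,k)$ with $k\ne y$, and put $h_q=f_y(\cdot,x_i)-f_k(\cdot,x_i)$. Equation (1) reads $\dot\theta=\sum_q\rho_q\xi_q$ with $\xi_q\in\partial h_q$. Here $\rho_q=\pi_ip_k(x_i)$ if $i\in\mathcal S$ and $y=y_i$, and $\rho_q=0$ otherwise. Thus $\sum_q\rho_q=\rho$, and

$$m\le h_q\le\log(\Pi/\rho_q)\quad\text{whenever }\rho_q>0.\tag{12}$$

**Lemma 7.** *There is $\omega\in(1-1/L,1)$, depending only on the network and the inputs, such that*

$$\|\dot\theta\|\ge c\,\rho\,m^\omega R^{L(1-\omega)-1}.$$

Euler's identity alone gives this with $\omega=1$. The strict inequality $\omega<1$ is what makes the clock sublogarithmic.

*Proof.* Fix $q_0\in\mathcal Q$. Consider the compact semialgebraic set of tuples $(\theta,z,\xi)$ satisfying

$$\|\theta\|=1,\quad z\in[0,1]^{\mathcal Q},\quad z_{q_0}=1,\quad z_qh_q(\theta)\ge0,\quad\xi_q\in\partial h_q(\theta)\quad(q\in\mathcal Q).$$

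Write $g=\sum_qz_q\xi_q$. We need only consider those $q_0$ for which $h_{q_0}$ has a positive maximum $\bar s$ on this set. For $0<s\le\bar s$, let $\phi(s)$ be the minimum of $\|g\|$ subject to $h_{q_0}(\theta)\ge s$. The function $\phi$ is semialgebraic and nondecreasing. Euler's identity gives

$$\|g\|\ge g\cdot\theta=L\sum_qz_qh_q(\theta)\ge Ls.\tag{13}$$

Hence $\phi(s)$ is asymptotic to a positive multiple of $s^{\omega_0}$ as $s\to0$, for some $\omega_0\in[0,1]$.

Suppose $\omega_0=1$. Choose minimizers $(\theta(s),z(s),\xi(s))$ semialgebraically, and write $h_q(s)=h_q(\theta(s))$. Since $\|g\|=O(s)$ and $s\theta'(s)\to0$, the chain rule gives

$$\sum_qz_qh_q'=g\cdot\theta'\longrightarrow0.\tag{14}$$

By (13), $z_qh_q=O(s)$ for every $q$. We examine the terms of (14) for which $z_q$ is not identically zero near $0$. For these, $h_q\ge0$ near $0$.

- For $q=q_0$, we have $s\le h_q(s)=O(s)$. Thus $h_q'$ tends to a limit of at least $1$.
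- If $h_q\to0$, then $h_q$ is nondecreasing near $0$, so its term is nonnegative.
- If $h_q$ has a positive limit, then $z_q=O(s)$, so its term tends to $0$.

The sum therefore has lower limit at least $1$, contradicting (14).

So $\omega_0<1$. As $\phi$ is positive and nondecreasing, $\phi(s)\ge cs^\omega$ on $(0,\bar s]$ for any fixed $\omega\ge\omega_0$. Choose one $\omega\in(1-1/L,1)$ that serves every $q_0$.

At a point of the trajectory, let $q_0$ have the largest weight, so $\rho_{q_0}\ge\rho/|\mathcal Q|$. Apply the bound at $\theta/R$, with $z_q=\rho_q/\rho_{q_0}$ and $s=m/R^L$. Homogeneity gives $\|\dot\theta\|\ge c\rho R^{L-1}(m/R^L)^\omega$. ∎

### A.4 Proof of Theorem 1

Put $a=L(1-\omega)\in(0,1)$ and $\delta=\Pi/T^2$. Lemma 7 and (11) give

$$\|\dot\theta\|\ge c\,G_\omega(\rho)R^{a-1}.\tag{15}$$

Euler's identity gives $R\dot R=L\sum_q\rho_qh_q\ge0$. Also $R\ge c$, by (10) and homogeneity.

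**The norm.** Where $\rho\ge\delta$, use $\dot R\le\|\dot\theta\|=-\dot\Phi/\|\dot\theta\|$ and (15) to obtain

$$\frac d{dt}R^a\le C\frac{-\dot\Phi}{G_\omega(\rho)}.$$

By Lemma 6, these times increase $R^a$ by at most $C(\log T)^{1-\omega}$.

Where $\rho<\delta$, (12) gives $R\dot R\le CG_1(\delta)$. Hence $\frac d{dt}R^a=aR^{a-2}R\dot R\le CG_1(\delta)$. Within $[0,T]$, these times contribute at most $CTG_1(\delta)\le C$.

Thus $R(T)^a\le R(0)^a+C(\log T)^{1-\omega}$, which gives the first bound in (3).

**The clock.** Let $\gamma=2\omega-1\in(0,1)$, and note that $L\gamma\ge L-2$. Squaring (15) and using (9) gives

$$\rho R^{L-2}\le CR^{L\gamma}\frac{-\dot\Phi}{G_{2\omega}(\rho)}.$$

Since $2\omega>1$, Lemma 6 bounds the contribution of $\{\rho\ge\delta\}$ to $B(T)$ by $CR(T)^{L\gamma}$. The other times contribute at most $T\delta R(T)^{L-2}\le CR(T)^{L\gamma}$. This proves the second bound.

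**Hidden units.** Write $\vartheta=(\vartheta_{\rm in},\vartheta_{\rm out})$. The ReLU is 1-Lipschitz and vanishes at zero. The logits therefore have local Lipschitz constant at most $C\|\vartheta_{\rm out}\|R^{L-2}$ in $\vartheta_{\rm in}$, and at most $C\|\vartheta_{\rm in}\|R^{L-2}$ in $\vartheta_{\rm out}$. The same bounds hold for the corresponding components of every Clarke subgradient. So $\|\dot\vartheta\|\le C\rho R^{L-2}\|\vartheta\|$, and Grönwall's inequality finishes the proof. ∎

### A.5 Proof of Theorem 2

Equation (5) conserves $a_j^2-\|w_j\|^2$ (Du et al., 2018). Here $B=\int\rho$ and $\|D_j\|\le\rho$. With $A=\sum_ja_j^2$, it follows that

$$e^{-B(t)}\le\frac{a_j(t)}{a_j(0)}\le e^{B(t)},\qquad\dot A=2\sum_{i\in\mathcal S}\rho_im_i.\tag{16}$$

In particular, the network remains balanced. We first prove Lemma 7 with $\omega=1/2$ and a width-independent constant.

The *type* of neuron $j$ consists of $\zeta_j$ and the signs in $\{-,0,+\}$ of all $w_j\cdot x_i$. There are at most $N=2\cdot3^n$ types. For a type $g$, let $P_g$ project onto the orthogonal complement of the inputs with sign $0$. Put $z_{ig}=\zeta_gy_iP_gx_i$ if input $i$ has sign $+$, and $z_{ig}=0$ otherwise. Summing over the neurons of type $g$, define $A_g=\sum a_j^2$ and $b_g=\sum a_jw_j$. Then $\|b_g\|\le A_g$ and

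$$m_i=\sum_gz_{ig}\cdot b_g,\qquad P_gD_j=\sum_{i\in\mathcal S}\rho_iz_{ig}\quad\text{for }j\text{ of type }g.$$

The projection removes all dependence on the choice of subgradients.

Let $\mathcal G=\{g:A_g\ge m/(2N)\}$. The other types contribute at most $m/2$ in absolute value to any margin. Hence $\sum_{g\in\mathcal G}z_{ig}\cdot b_g>0$ for every $i\in\mathcal S$. The convex hull of the stacked vectors $(z_{ig})_{g\in\mathcal G}$, $i\in\mathcal S$, therefore avoids the origin.

This hull is determined by $\mathcal S$, the targets, and $\mathcal G$, for which there are finitely many possibilities. Its distance from the origin is thus at least a constant $c_*>0$ that depends only on the inputs. Consequently,

$$-\dot\Phi\ge\sum_j\|\dot w_j\|^2\ge\sum_{g\in\mathcal G}A_g\Big\|\sum_{i\in\mathcal S}\rho_iz_{ig}\Big\|^2\ge\frac{c_*^2}{2N}\,m\rho^2.$$

By (11), $\rho\le C(-\dot\Phi)/G_1(\rho)$. Apply Lemma 6 with $\beta=1$ and $\delta=\Pi/T$. The times with $\rho<\delta$ add at most $\Pi$, so $B(T)\le C(1+\log\log T)$.

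For the lower bound, (16) gives $m_1\le A(t)\le A(0)e^{2B(T)}$ on $[0,T]$. Hence

$$B(T)\ge\tfrac12\pi_1T\exp\big(-A(0)e^{2B(T)}\big).$$

Combined with the upper bound, this gives $A(0)e^{2B(T)}\ge(1-o(1))\log T$. ∎

## B THE TWO-NEURON BARRIER

Write $u_j=w_j/a_j$ for the direction of neuron $j$.

### B.1 When two neurons cannot separate

In a linear network, $a_ja_k-w_j\cdot w_k$ is conserved for neurons of the same sign (Arora et al., 2018; Du et al., 2018). We need a one-sided version that allows arbitrary activation changes on the opposite class.

**Lemma 8.** *Suppose $\zeta_j=\zeta_k=y$. During any interval in which both neurons have positive preactivation on every training input with target $y$, the quantity $a_ja_k\|u_j-u_k\|^2$ is nonincreasing.*

*Proof.* The quantity equals $2(a_ja_k-w_j\cdot w_k)$. By (5), its derivative is

$$2a_ja_k(D_j-D_k)\cdot(u_j-u_k)=2a_ja_k\sum_i\rho_i\,yy_i\,(\sigma_{ji}-\sigma_{ki})(u_j\cdot x_i-u_k\cdot x_i).$$

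Terms with $y_i=y$ vanish. Terms with $y_i=-y$ are nonpositive, because the subdifferential of the ReLU is monotone. ∎

### B.2 The warm-up forms one bundle per class

In this subsection, time is counted from initialization and $T_0$ is the end of the warm-up.

**Lemma 9.** *Assume (6). With probability at least $1-2e^{-c_1W}$, the following holds for all small $\varepsilon$. Both $T_0$ and $A(T_0)$ are at most $C\log(1/\varepsilon)$. For each $y=\pm1$, there are a set $J_y$ of neurons of sign $y$ and a neuron $j_y\in J_y$ such that, at time $T_0$,*

$$\max_{j\in J_y}\|u_j-u_{j_y}\|\le C\varepsilon^{1/4},\qquad\sum_{j\notin J_+\cup J_-}a_j^2\le\varepsilon.$$

*Proof.* **A monotone quantity.** For labeled inputs, let $\hat x_i=x_i/\|x_i\|$, and define

$$H_y(w)=\min_{i:y_i=y}w\cdot\hat x_i-\max_{k:y_k=-y}[w\cdot\hat x_k]_+.$$

Fix a neuron of sign $y$, drop its index, and write $H=H_y(w)$. Then $-2a\le H\le a$. If $H>0$, the neuron is active on all labeled inputs of class $y$.

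Put $\beta_l=\rho_l\sigma_l\|x_l\|\ge0$ and $\Theta=\sum_{y_l=y}\beta_l$. Equation (5) gives $\dot w=a\sum_lyy_l\beta_l\hat x_l$ and $\dot a\le a\Theta$. We claim that

$$\dot H\ge\nu a\Theta.\tag{17}$$

Indeed, $H$ is the minimum of the functions $w\cdot\hat x_i$ and $w\cdot(\hat x_i-\hat x_k)$, over $y_i=y$ and $y_k=-y$. Almost everywhere, its derivative equals that of any function attaining the minimum.

If all $w\cdot\hat x_k<0$, the opposite class contributes nothing to $\dot w$, and $\dot H=\dot w\cdot\hat x_i\ge\mu_{\rm in}a\Theta$. Otherwise a function of the second kind attains the minimum. Every labeled $l$ satisfies $yy_l\,\hat x_l\cdot(\hat x_i-\hat x_k)\ge\mu_{\rm in}-\mu_{\rm out}\ge\nu$, so (17) holds again.

Thus $H$ is nondecreasing and

$$a(t)\le a(0)+\frac{H(t)-H(0)}\nu.\tag{18}$$

In particular, $a(t)\le(1+2/\nu)a(0)$ as long as $H(t)\le0$.

**The random event.** We have $H_y(\hat x_i)\ge\nu$ when $y_i=y$. By continuity, there are $c_0,p_0>0$ such that, for each $y$, a neuron has sign $y$ and $H(0)\ge c_0a(0)$ with probability at least $p_0$. Call such a neuron *good*. By the Chernoff bound, each sign has at least $p_0W/2$ good neurons with probability at least $1-2e^{-p_0W/8}$. We work on this event.

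With one label per class, $\{H_y>0\}$ is the intersection of two half-spaces whose normals have positive inner product. It has probability at least $1/4$. We may then take $p_0=1/10$, which gives $c_1=1/80$.

**Duration.** Before $T_0$, some labeled margin is below $m_0$, so $\rho\ge c$. At any $t\le T_0$, one class has supplied at least half of $\int_0^t\rho$. For a good neuron of that class, $\int_0^t\Theta\ge ct$, and (17) gives $\dot H\ge\nu\Theta H$. Summing $a^2\ge H^2$ over these neurons gives $A(t)\ge c\varepsilon^2e^{ct}$.

On the other hand, (16) and $zr(z)\le1$ give $A(t)\le\varepsilon^2+2\alpha t$. Hence $T_0$ and $A(T_0)$ are at most $C\log(1/\varepsilon)$.

**Alignment.** Choose a good neuron $j_y$ of each sign. By (18), it satisfies $a(s)\le(c_0^{-1}+\nu^{-1})H(s)\le Ca(T_0)$ for $s\le T_0$.

Let $J_y$ contain $j_y$ and all neurons of sign $y$ with $a_j(T_0)\ge\varepsilon^{-1/2}a_j(0)$. The remaining neurons have total squared size at most $\varepsilon^{-1}\varepsilon^2=\varepsilon$.

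Take $j\in J_y\setminus\{j_y\}$. For small $\varepsilon$, (18) forces its value of $H$ to be positive at $T_0$. Let $t_j$ be the infimum of the times at which it is positive. Then $a_j(t_j)\le(1+2/\nu)a_j(0)$. Lemma 8 applies to $j$ and $j_y$ on $(t_j,T_0]$, so

$$\|u_j-u_{j_y}\|^2(T_0)\le4\,\frac{a_j(t_j)}{a_j(T_0)}\,\frac{a_{j_y}(t_j)}{a_{j_y}(T_0)}\le C\varepsilon^{1/2}.\qquad∎$$

### B.3 Proofs of Proposition 4 and Theorem 3

Time is again counted from the end of the warm-up. Keep the sets $J_y$ fixed, and define

$$\Delta(t)=A(t)\max_{y}\max_{j\in J_y}\|u_j-u_{j_y}\|+\sum_{j\notin J_+\cup J_-}a_j^2.$$

Lemma 9 gives $\Delta(0)\le C\varepsilon^{1/4}\log(1/\varepsilon)$.

Suppose $\Delta<\kappa_0/2$ on $[0,t)$. During this interval, every training input with target $y$ and every $k\in J_y$ satisfy

$$\kappa_0\le yf(x_i)\le\sum_{j:\zeta_j=y}a_j^2[u_j\cdot x_i]_+\le A\,[u_k\cdot x_i]_++2\Delta.$$

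Hence $u_k\cdot x_i>0$, and Lemma 8 applies to every pair in $J_y$. By (16), distances between their directions grow by at most a factor $e^{B(t)}$, and each $a_j^2$ grows by at most a factor $e^{2B(t)}$. If $B(t)\le\frac1{120}\log(1/\varepsilon)$, then for small $\varepsilon$,

$$\Delta(t)\le e^{3B(t)}\Delta(0)\le C\varepsilon^{1/4-1/40}\log(1/\varepsilon)\le\varepsilon^{1/5}<\kappa_0/2.$$

By continuity, $\Delta$ cannot reach $\kappa_0/2$ while the clock bound holds. So $\Delta\le\varepsilon^{1/5}$ throughout that time.

Set $b_y=\big(\sum_{j\in J_y}a_j^2\big)u_{j_y}$. Since the ReLU is 1-Lipschitz, the left side of (7) is at most $\Delta\|x\|$. Also, (16) gives $A(t)-A(0)\ge2\kappa_0B(t)$. This proves Proposition 4.

For Pseudo-Labeling, (10) supplies the margin hypothesis. Theorem 2 supplies the clock bound for $t\le\exp(\varepsilon^{-c})$, when $c$ and $\varepsilon$ are small enough. Finally, whenever $[b_+\cdot x]_+-[b_-\cdot x]_+$ is nonzero, it has the sign of $(b_+-b_-)\cdot x$. This proves Theorem 3 and (8). ∎

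## C FIXMATCH ON THE SEPARATING FAMILY

We prove Theorem 5, counting time from initialization. Put $y(\pm e_1)=\pm1$ and $\mathcal P=\mathcal H\cup\{\pm e_1\}$. For $v\in\mathcal H$, let

$$I_v=\{j:\zeta_j=y(v),\ w_j(0)\cdot v>0,\ w_j(0)\cdot y(v)e_1>0\}.$$

Each neuron belongs to $I_v$ with probability $1/8$. Hence $|I_v|\ge W/16$ except with probability $e^{-W/64}$. These $2(d-1)$ events and the event of Lemma 9 hold together with probability at least $1-2de^{-W/80}$. We work on their intersection.

### C.1 All targets remain correct

Let $\eta=\frac12\min(1,\kappa)$. Let $t_*$ be the first time at which $\varepsilon\sqrt A\ge\eta$ or some pool input has true-class margin at most $-\kappa$.

Before $t_*$, every nonzero training input has the form $sv$, with $v\in\mathcal P$, $s\in\{s_0,1/2\}$, and target $y(v)$. Let $g_v\ge0$ be the sum, over the training inputs $sv$, of $s$ times the weighted residual. Orthogonality and (5) give

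$$\frac d{dt}[w_j\cdot v]_+=\zeta_jy(v)\,a_jg_v\,\mathbf 1\{w_j\cdot v>0\}.\tag{19}$$

So $[w_j\cdot v]_+$ is nondecreasing if $\zeta_j=y(v)$ and nonincreasing otherwise. On any pattern or pool input, neurons of the wrong sign therefore contribute at most

$$\sum_ja_j(t)a_j(0)\le\varepsilon\sqrt A\le\eta.\tag{20}$$

Thus the margin condition cannot be the one that triggers $t_*$.

Summing over neurons of sign $y(v)$, put $Q_v=\sum[w_j\cdot v]_+^2$ and $M_v=\sum a_j[w_j\cdot v]_+\ge Q_v$. By (20), $g_v\le Ce^{-cM_v}$. Hence $\dot Q_v=2g_vM_v\le Ce^{-cQ_v}$, and

$$A\le\varepsilon^2+\sum_{v\in\mathcal P}Q_v\le C\log(2+t).$$

For $t\le T_0+e^{1/\varepsilon}$, this gives $\varepsilon\sqrt A\le C\sqrt\varepsilon<\eta$. Therefore $t_*>T_0+e^{1/\varepsilon}$.

### C.2 Mixed inputs remain selected

Fix $v\in\mathcal H$, and put $y=y(v)$, $z_j=w_j\cdot ye_1$, and $\Gamma=\int_0^{T_0}g_{ye_1}$.

During the warm-up, each $j\in I_v$ satisfies $\dot z_j=g_{ye_1}a_j$ and $\dot a_j=g_{ye_1}z_j$. So $z_j(T_0)\ge a_j(0)\sinh\Gamma$. Every neuron of sign $y$ satisfies $a_j(T_0)\le a_j(0)e^\Gamma$. The stopping rule then gives $m_0\le s_0\varepsilon^2e^{2\Gamma}$. For small $\varepsilon$, it follows that $\sinh^2\Gamma\ge e^{2\Gamma}/5$, and

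$$\sum_{j\in I_v}z_j^2\ge\frac{\varepsilon^2e^{2\Gamma}}{80}\ge\frac{m_0}{80s_0}\ge2(\kappa+1).\tag{21}$$

By (19), this bound persists after $T_0$, and $w_j\cdot v$ stays positive on $I_v$. Each $j\in I_v$ contributes at least $z_j^2/2$ to the margin of the mixed input. By (20), that margin is at least $\kappa+1-\eta>\kappa$ on $[T_0,t_*)$.

### C.3 Hard inputs are learned in constant time

Define

$$\tilde a_j^2=\sum_{v\in\mathcal P:\,y(v)=\zeta_j}[w_j\cdot v]_+^2,\qquad\tilde M_v=\sum_{j:\zeta_j=y(v)}\tilde a_j[w_j\cdot v]_+.$$

By (19), both are nondecreasing, and $\tilde a_j\le a_j\le\tilde a_j+a_j(0)$. With (20), this gives $|y(v)f(v)-\tilde M_v|\le\eta$.

After $T_0$, the hard input $v/2$ is a strong view of a selected mixed input. While $\tilde M_v\le2\kappa+1$, its margin is at most $\kappa+1$, so $g_v\ge c$. Equations (19) and (21) then give

$$\frac d{dt}\tilde M_v\ge g_v\sum_{j\in I_v}\tilde a_ja_j\ge c\sum_{j\in I_v}z_j^2\ge c.$$

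Hence $\tilde M_v\ge2\kappa+1$ from time $T_0+T_F$ onward, for a constant $T_F$. The margin of $v/2$ is then at least $(2\kappa+1-\eta)/2>\kappa$. Together with Appendix C.2, this proves (a).

For (b), no vector $b$ satisfies both $y(v)\,b\cdot v>0$ and $y(v)\,b\cdot(-v)>0$. By (7), at least one of the two inputs $\pm v/2$ therefore has true-class margin at most $\varepsilon^{1/5}$ under Pseudo-Labeling. Theorem 3 holds for every finite pool, including the pool enlarged by all strong views. ∎
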